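# The Price of Consistency in Nonsmooth Multi-Level Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model split along a chain of $n$ workers can be trained by giving each worker its own copy of its input and penalizing the mismatch with its neighbor's output. We determine how communication depends on the tolerated mismatch $\delta$ when the sub-models are nonsmooth. For 1-Lipschitz sub-models and a nonnegative loss of initial value at most $\Delta$, a penalty method with $\alpha$-contractive compression and local proximal solves needs $\mathcal O(n\Delta/(\alpha\delta\varepsilon^2))$ rounds. It finds a directionally $\varepsilon$-stationary point of a network whose links are shifted by at most $\delta$.

Our main result is that no randomized protocol improves the exponent of $\delta$, even with unlimited local computation. For every $\eta>0$, two piecewise linear sub-models, with link width and $1/\varepsilon$ polylogarithmic in $1/\delta$, can require $\Omega(\delta^{-1+\eta})$ bits just to come within distance $1/2$ of a Clarke $\varepsilon$-stationary point of such a network. The bound survives a random shift of the link. With no mismatch allowed, inverse-polynomial accuracy can cost $\exp(d^{\Omega(1)})$ bits at link width $d$.

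## 1. Introduction

Large neural networks are often cut into consecutive sub-models that are stored on different devices. Training then sends activations and their gradients across every cut, and the links can become the bottleneck. Compression reduces this traffic, but its errors pass through all later sub-models.

Anonymous (n.d.) addressed this difficulty by introducing a variable for every link and penalizing its distance from the output it imitates. Their method, `SVFL-EF21`, has an $\mathcal O(1/T)$ guarantee for the penalized objective. The analysis requires Lipschitz gradients, which `ReLU` networks do not have. It also leaves open what the result says about the original network.

These two issues are connected. For smooth sub-models the mismatch can be avoided, since compressed backpropagation converges on the original objective (Kong et al., 2025). We show that for nonsmooth sub-models, some mismatch is necessary for reaching stationarity cheaply. Moreover, the quadratic penalty trades mismatch for communication with the optimal exponent.

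### 1.1. Related Works

• **Compression in split models.** Error feedback for activations is analyzed in (Wang et al., 2022; Valdeira et al., 2024; Kong et al., 2025), always under smoothness. We use the `EF21` mechanism (Richtárik et al., 2021). Penalized auxiliary activations appear in (Carreira-Perpiñán & Wang, 2014). Our upper bound combines them with nonconvex proximal gradient steps (Attouch et al., 2013) and the decoupling argument behind fuzzy subdifferential calculus (Borwein & Zhu, 2005).

• **Nonsmooth stationarity.** Approaching an approximately stationary point of a Lipschitz function takes exponentially many oracle calls (Kornowski & Shamir, 2022). Testing stationarity of a piecewise linear function is also hard (Tian & So, 2025). These results do not bound communication, because a worker knows its whole sub-model and may compute anything about it. Goldstein stationarity, which averages gradients over a ball, is a different relaxation (Zhang et al., 2020; Kornowski, 2026) that we do not study. For semi-algebraic composite problems, almost every perturbation restores the usual regularity conditions (Drusvyatskiy et al., 2016). This motivates our treatment of random shifts.

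• **Lower bound techniques.** Communication bounds for local search and potential games are proved in (Babichenko et al., 2019; Babichenko & Rubinstein, 2020). We also start from a query problem, and apply the lifting theorem of Göös et al. (2020). Our construction borrows hidden descent channels from Kornowski & Shamir (2022), recursive checkpoints from Bennett (1989), and the use of a verifiable line in continuous search from Hubáček & Yogev (2017). A recursive hard family for smooth oracle problems appears in (arXiv:2612.39689, 2026).

### 1.2. Our Contributions

• **A lower bound for all protocols.** Mismatch $\delta$ costs $\Omega(\delta^{-1+\eta})$ bits for two 1-Lipschitz piecewise linear sub-models, with dimensions and inverse accuracy polylogarithmic in $1/\delta$. To the best of our knowledge, this is the first communication lower bound for near-approximate stationarity in nonsmooth split learning.

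• **Robustness to noise on the link.** The bound persists when a random offset, possibly far larger than $\delta$, is added to the link. The proof uses a new device through which the optimality conditions carry fine-scale information across an arbitrary typical offset.

• **An algorithm with the matching exponent.** For arbitrary 1-Lipschitz sub-models and a nonnegative loss, `Prox-SVFL` uses $\mathcal O(n\Delta/(\alpha\delta\varepsilon^2))$ compressed rounds, provided each worker can solve a local proximal problem.

### 1.3. Notations

The norm $\|\cdot\|$ is Euclidean, $[a]_+=\max(a,0)$, and $\partial$ is the Clarke subdifferential. Scalar functions act on vectors coordinate-wise. *Piecewise linear* means continuous with finitely many affine pieces. Every such map is a `ReLU` network (Arora et al., 2018). Each link has dimension at most $d$, counting the activations of all samples.

## 2. Introduction of `Prox-SVFL` Algorithm

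Worker $i$ holds a sub-model $F_i$ and parameters $x_i$. The data are part of the sub-models, and $F_n$ has no second argument. Given *link offsets* $b=(b_1,\dots,b_{n-1})$, define

$$f_b(x)=F_1(x_1,z_1),\qquad z_{i-1}=F_i(x_i,z_i)+b_{i-1},\quad i=n,\dots,2. \tag{1}$$

The usual training problem is $b=0$. A solution has *mismatch $\delta$* if it is a solution for some $f_{b'}$ with $\max_i\|b_i'-b_i\|\le\delta$.

In the penalized formulation, $x$ and $z$ are free variables. Put $y_{i-1}=F_i(x_i,z_i)+b_{i-1}$ and $w=(x,y,z)$, so that $w$ is a function of $(x,z)$. The objective is

$$\Phi(w)=F_1(x_1,z_1)+\tfrac\lambda2\|y-z\|^2. \tag{2}$$

### 2.1. Algorithm Description

The penalty is smooth in $(y,z)$ whatever the sub-models are. We therefore linearize it in these variables and measure the step in $w$:

$$\min_{x,z}\ \Big[F_1(x_1,z_1)+\langle H^t,y-z\rangle+\tfrac1{2\gamma}\|w-w^t\|^2\Big]. \tag{3}$$

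This problem separates across workers, since worker $i$ owns $x_i$, $z_i$ and $y_{i-1}$. Both ends of link $i$ keep estimates $\mathcal Y_i,\mathcal Z_i$ of $y_i,z_i$.

**Algorithm 1** `Prox-SVFL`

1. **Input:** $x^0$, penalty $\lambda$, stepsize $\gamma$, number of rounds $T$.
2. Compute $z^0$ by one forward pass of (1). Set $y^0=\mathcal Y^0=\mathcal Z^0=z^0$.
3. **For** $t=0,\dots,T-1$, in parallel over the workers:
   - Set $H^t=\lambda(\mathcal Y^t-\mathcal Z^t)$.
   - Each worker moves to a local minimizer of its part of (3) that is no worse than its current point. This defines $w^{t+1}$.
   - Exchange compressed differences and set $\mathcal Y_i^{t+1}=\mathcal Y_i^t+\mathcal C(y_i^{t+1}-\mathcal Y_i^t)$ and $\mathcal Z_i^{t+1}=\mathcal Z_i^t+\mathcal C(z_i^{t+1}-\mathcal Z_i^t)$.
4. **Output:** $\hat x=x^{t+1}$ and $b'=b+z^{t+1}-y^{t+1}$, for a shared uniform $t\in\{0,\dots,T-1\}$.

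## 3. Convergence Results

### 3.1. Assumptions

**Definition 3.1.** A compressor is *$\alpha$-contractive*, $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for all $v$. Each call uses fresh randomness.

**Assumption 3.2.** Every $F_i$ is 1-Lipschitz jointly in its arguments, and $F_1\ge0$.

Under this assumption (3) is coercive, so the local step exists.

**Definition 3.3.** A point $x$ is *Clarke $\varepsilon$-stationary* for $f$ if $\operatorname{dist}(0,\partial f(x))\le\varepsilon$. It is *directionally $\varepsilon$-stationary* if

$$\liminf_{x'\to x}\frac{f(x')-f(x)}{\|x'-x\|}\ge-\varepsilon .$$

The directional property implies the Clarke property. We use the stronger notion for the upper bound and the weaker one for the lower bound.

A *protocol* is any interactive procedure with shared randomness and unlimited local computation. Worker $i$ knows $F_i$ and $b$, and outputs $x_i$. The cost is the worst-case number of bits sent. The initial forward pass is free; in our hard instances it reveals nothing.

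### 3.2. Convergence Results

**Theorem 3.4.** *Let Assumption 3.2 hold, let $\mathcal C$ be $\alpha$-contractive, and let $f_b(x^0)\le\Delta$ and $\delta,\varepsilon,p\in(0,1]$. Run Algorithm 1 with*

$$\lambda=\frac3\delta,\qquad\gamma=\frac{\alpha\delta}{48},\qquad T\ge\frac{864\,n\Delta}{p\,\alpha\,\delta\,\varepsilon^2}.$$

*With probability at least $1-p$, we have $\max_i\|b_i'-b_i\|\le\delta$ and $\hat x$ is directionally $\varepsilon$-stationary for $f_{b'}$. Also $\mathbb E f_{b'}(\hat x)\le f_b(x^0)$.*

**Corollary 3.5.** *Let Assumption 3.2 hold, with $\Delta\ge\max(1,f_b(x^0))$ and $\delta,\varepsilon\in(0,1]$. Some protocol finds a directionally $\varepsilon$-stationary point with mismatch $\delta$, with probability at least $3/4$, using*

$$\mathcal O\Big(\frac{n^2d\,\Delta}{\delta\varepsilon^2}\log\frac{nd\Delta}{\delta\varepsilon}\Big)\ \text{bits}.$$

**Discussion.** No smoothness constant appears in these bounds. Its role is played by $1/\delta$. One might hope to replace this factor by $\delta^{-1/2}$ through acceleration, or by $\log(1/\delta)$ through multiplier updates. The next section rules out both.

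## 4. Lower Bound

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are $c,\delta_0>0$ such that the following holds for all $\delta\in(0,\delta_0)$, with $P=(\log_2(1/\delta))^c$ and some link width $d\in[\log_2(1/\delta),P]$.*

*Let $\mathcal D$ be any distribution on $\mathbb R^d$ whose coordinates have mean absolute value at most $1$. There is a finite family of two-worker problems such that:*

1. *The sub-models are piecewise linear and satisfy Assumption 3.2. There are at most $P$ trainable parameters, $x^0=0$, $F_2(0)=0$, and $f_0(0)\le3$.*
2. *Suppose that a protocol receives $b\sim\mathcal D$ and, on every problem of the family, with probability at least $3/4$ outputs a point within distance $1/2$ of a Clarke $(1/P)$-stationary point of some $f_{b'}$ with $\|b'-b\|\le\delta$. Then it sends $\Omega(\delta^{-1+\eta})$ bits.*

The distribution may be the point mass at zero, or $\mathcal N(0,\sigma^2I)$ with any $\sigma\le1$. The problem is fixed before $b$ is drawn. Taking $\eta=1/2$ and $b'=b$ gives the first consequence.

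**Corollary 4.2.** *For infinitely many widths $d$, and every $\mathcal D$ as above, coming within distance $1/2$ of a Clarke $d^{-\mathcal O(1)}$-stationary point of $f_b$ itself requires $\exp(d^{\Omega(1)})$ bits in the worst case over two-worker piecewise linear problems satisfying Assumption 3.2.*

The construction also applies to horizontal federated learning.

**Corollary 4.3.** *Let $\eta,\delta,P$ be as in Theorem 4.1. Two workers hold nonnegative 1-Lipschitz piecewise linear functions $\varphi_1,\varphi_2$ of at most $P$ variables, with $\varphi_1(0)+\varphi_2(0)\le3$. Call $x'$ a solution if some $x''$ satisfies*

$$\|x'-x''\|\le\delta,\qquad\operatorname{dist}\big(0,\partial\varphi_1(x')+\partial\varphi_2(x'')\big)\le1/P .$$

*Coming within distance $1/2$ of a solution with probability $3/4$ requires $\Omega(\delta^{-1+\eta})$ bits in the worst case.*

**Discussion.** For $b=0$, Corollary 3.5 solves the problems of Theorem 4.1 with $\delta^{-1}\operatorname{polylog}(1/\delta)$ bits. The exponent $1$ is therefore optimal. The hard sub-models have descriptions much longer than $d$. This is unavoidable, since a worker could otherwise transmit its whole sub-model.

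The proof has three steps.

1. The workers jointly hold a hidden chain of about $\delta^{-1+\eta}$ labels, whose last label is expensive to learn.
2. We build a Lipschitz function that follows this chain like a counter, with one length scale per digit. Each of its approximately stationary points displays the last label at scale one.
3. A random offset would erase the counter's fine-scale signals. We therefore let the sender encode each signal as the length of an interval in which many auxiliary parameters can move. The receiver applies a triangle wave. Stationarity pushes almost all of these parameters to the uphill end of the interval, so the average of the wave recovers the signal.

## 5. Conclusion

For nonsmooth split models, mismatch on the links makes stationarity reachable with polynomial communication, and the quadratic penalty uses it with the optimal exponent. We have not shown that the dependence on $n$, $d$, $\alpha$ or $\varepsilon$ is optimal. The upper bound counts only communication, and its local problems may be computationally hard.

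## References

Anonymous. Communication-efficient multi-level vertical federated learning. Manuscript under review at ICML, n.d.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

arXiv:2612.39689. Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, 2026.

Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

Babichenko, Y., Dobzinski, S., and Nisan, N. The communication complexity of local search. *STOC*, 2019.

Babichenko, Y. and Rubinstein, A. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

Bennett, C. H. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4), 1989.

Borwein, J. M. and Zhu, Q. J. *Techniques of Variational Analysis*. Springer, 2005.

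Carreira-Perpiñán, M. and Wang, W. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

Clarke, F. H. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26(1), 2016.

Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *SIAM Journal on Computing*, 49(4), 2020.

Hubáček, P. and Yogev, E. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

Kong, B., Huang, X., Xu, Y., Liang, Y., Wang, B., and Yuan, K. Clapping: Removing per-sample storage for pipeline parallel learning with communication compression. *arXiv:2509.19029*, 2025.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. *arXiv:2609.17780*, 2026.

Kornowski, G. and Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23, 2022.

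Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

Tian, L. and So, A. M.-C. Testing approximate stationarity concepts for piecewise affine functions. *SODA*, 2025.

Valdeira, P., Xavier, J., Soares, C., and Chi, Y. Communication-efficient vertical federated learning via compressed error feedback. *arXiv:2406.14420*, 2024.

Wang, J., et al. Fine-tuning language models over slow networks using activation compression with guarantees. *arXiv:2206.01299*, 2022.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

# Appendix

## A. Auxiliary Lemmas

**Lemma A.1** (Göös et al., 2020). *Let $\mathsf f$ be a partial Boolean function of $N$ bits. For each input bit, give one player a table of $N^{256}$ bits and the other an index into it, the input bit being the indexed entry. The randomized communication complexity of computing $\mathsf f$ is $\Theta(\log N)$ times its randomized query complexity, both with error $1/3$.*

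**Lemma A.2** (Clarke, 1990). *For locally Lipschitz $\varphi$, the set $\partial\varphi(x)$ is the convex hull of the limits of gradients along sequences tending to $x$ outside any prescribed null set. Also $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$, with equality if $\psi$ is $C^1$.*

**Lemma A.3.** *A $C^1$ map on a box has piecewise linear interpolants whose values and, almost everywhere, partial derivatives approximate its own uniformly. The same holds for a $C^1$ map on the whole space that depends only on the projection of its argument onto a box.*

*Proof.* Interpolate on the Kuhn triangulation of a fine grid. Each partial derivative of the interpolant is a difference quotient along a nearby grid edge, so uniform continuity applies. In the second case, compose with the projection. □

## B. Main Lemmas

### B.1. Lemmas for Algorithm 1

Write $S_t=\|w^{t+1}-w^t\|^2$, $e_t=H^t-\lambda(y^t-z^t)$ and $X_t^2=S_t/\gamma^2+\|e_t\|^2$.

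**Lemma B.1.** *If $\gamma\lambda\le1/16$, then $\Phi(w^{t+1})\le\Phi(w^t)-S_t/(4\gamma)+4\gamma\|e_t\|^2$.*

*Proof.* The change in $y-z$ has squared norm at most $2S_t$. Expand the penalty, and use that (3) is no larger at $w^{t+1}$ than at $w^t$:

$$\Phi(w^{t+1})-\Phi(w^t)\le-\frac{S_t}{2\gamma}+\|e_t\|\sqrt{2S_t}+\lambda S_t .$$

Finally, $\|e_t\|\sqrt{2S_t}\le S_t/(8\gamma)+4\gamma\|e_t\|^2$. □

**Lemma B.2.** *Suppose $\gamma\lambda\le1/16$ and $\sqrt{2n}\,X_t\le\varepsilon\le1$. Let $b'=b+z^{t+1}-y^{t+1}$. Then $x^{t+1}$ is directionally $\varepsilon$-stationary for $f_{b'}$, and $\max_i\|b_i'-b_i\|\le3/\lambda$.*

*Proof.* For any $x$, obtain $z$ from the forward pass with offsets $b'$, and let $w(x)$ be the corresponding triple. Then $w(x^{t+1})=w^{t+1}$, and $y-z=b-b'$ does not depend on $x$.

By Assumption 3.2 and induction along the chain, each $y_i$ and $z_i$ is 1-Lipschitz in $x$. Hence $w(\cdot)$ is $\sqrt{2n}$-Lipschitz. Local optimality in (3) gives, for $x$ near $x^{t+1}$,

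$$f_{b'}(x)-f_{b'}(x^{t+1})\ge-\sqrt{2n}\,X_t\|x-x^{t+1}\|-\frac n\gamma\|x-x^{t+1}\|^2 .$$

This proves stationarity.

Next keep $x=x^{t+1}$ and add $\tau v$ to $b_i'$, where $\|v\|=1$ and $\tau>0$. The loss changes by at most $\tau$, the linear term of (3) changes by $-\tau\langle H_i^t,v\rangle$, and $w$ moves by at most $\sqrt{2n}\,\tau$. Letting $\tau\to0$ gives $\|H_i^t\|\le1+\varepsilon$. Since $X_t\le1/2$,

$$\|b_i'-b_i\|\le\frac{\|H_i^t\|+\|e_t\|}{\lambda}+\sqrt{2S_t}\le\frac3\lambda .\qquad\square$$

### B.2. The hidden chain

Notation in the rest of Appendix B is independent of B.1. Fix positive integers $k,m$ and a power of two $B\ge2$ with $E:=B^m\le2^{k-5}$.

Order the *leaves* $e\in\{1,\dots,B\}^m$ lexicographically, and let $e^-$ be the predecessor of $e$. Each leaf has a label $\pi_e\in\{\pm1\}^k$. For the first leaf, set $\pi_{e^-}=\mathbf 1$. Let $\pi_*$ be the label of the last leaf.

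An *address* is a triple $a=(e;\mu;l)$ with $\mu\in\{\pm1\}^k$ and $0\le l\le k$. Encode it digit by digit using $q_0\le3k$ signs. Define $O:\{\pm1\}^{q_0}\to\{\pm1\}$ to equal $+1$ exactly in these cases:

- $l=0$ and $\mu=\pi_e$;
- $l\ge1$, $\mu=\pi_{e^-}$ and $(\pi_e)_l=+1$.

Thus $O$ verifies labels, and reveals a label when given the preceding one.

Put $q=257q_0$. Worker 2 holds $\operatorname{ptr}:\{\pm1\}^{q_0}\to\{\pm1\}^{256q_0}$ and worker 1 holds $\operatorname{tab}:\{\pm1\}^q\to\{\pm1\}$. They are promised that $\operatorname{tab}(a,\operatorname{ptr}(a))=O(a)$ for all $a$, for some choice of labels.

**Lemma B.3.** *Computing $(\pi_*)_1$ with error at most $1/3$ requires $\Omega(E)$ bits.*

*Proof.* Draw the labels independently and uniformly. Consider a deterministic algorithm making fewer than $E$ queries to $O$. Simulate it by answering its $i$-th query truthfully if the queried leaf is among the first $i$ leaves, and by $-1$ otherwise.

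In this simulation, the $i$-th query depends only on the first $i-1$ labels. Its answer can be wrong only if $\mu$ equals one particular label of rank at least $i$, which has probability $2^{-k}$. The simulated output is independent of $\pi_*$.

The real success probability is therefore at most $1/2+E2^{-k}<2/3$. Yao's principle and Lemma A.1 finish the proof. □

### B.3. The counter

Extend $\operatorname{ptr}$ and $\operatorname{tab}$ multilinearly, and put $\widehat O(a)=\operatorname{tab}(a,\operatorname{ptr}(a))$ for $a\in[-1,1]^{q_0}$. On the cubes, all partial derivatives of the two extensions are bounded by $1$. Hence $\widehat O$ is $q^2$-Lipschitz in the maximum norm. Set

$$\rho=288q^2kB,\qquad\beta=\frac1{24B\rho},\qquad R_j=\rho^{1-j}.$$

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Fix three nondecreasing $C^1$ scalar functions:

- $\tau$ equals the sign function outside $(-1,1)$, and $\tau'\le2$.
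- $\chi$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, and $\chi'\le8$.
- $v$ is the identity on $[-1,1]$, equals $\pm2$ outside $(-3,3)$, and $v'\le1$.

Define $u:\mathbb R^k\to[0,1]$ by convolving $\min\{1,[\min_l|\xi_l|-3\beta/2]_+\}$ with a smooth probability density supported in $(-\beta/2,\beta/2)^k$ and even in each coordinate. Then $u$ is even in each coordinate and 1-Lipschitz in the maximum norm. It vanishes when $\min_l|\xi_l|\le\beta$. On the positive orthant,

$$\partial_lu\ge0,\qquad\text{and}\qquad\sum_l\partial_lu=1\ \text{ whenever }\ 2\beta\le\min_l\xi_l\le1. \tag{4}$$

There are *registers* $\xi^{j,r}\in\mathbb R^k$ for $1\le j\le m$ and $1\le r\le B$, and one further register $\xi^{m+1,B}$. The optimization variable $x$ is the concatenation of the scaled vectors $R_j\xi^{j,r}$.

For $j\le m$, put $c_{j,r}=\chi(u(\xi^{j,r}))$ and define the probability weights

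$$\omega_{j,r}=c_{j,1}\cdots c_{j,r-1}(1-c_{j,r})\quad(r<B),\qquad\omega_{j,B}=c_{j,1}\cdots c_{j,B-1}.$$

Identifying a digit with its encoding, define a current digit and a current label by

$$D_j=\sum_r\omega_{j,r}\,r,\qquad L_0=\mathbf 1,\qquad L_j=\omega_{j,1}L_{j-1}+\sum_{r\ge2}\omega_{j,r}\,\tau(\xi^{j,r-1}).$$

They determine the addresses

$$a^{j,r}=\big(D_1,\dots,D_{j-1},r,B,\dots,B;\ \tau(\xi^{j,r}/\beta);\ 0\big),\qquad a^l=\big(D_1,\dots,D_m;\ L_m;\ l\big).$$

Finally, let

$$A(x)=\sum_{j\le m}\sum_rR_j\big\|\xi^{j,r}-3\beta\operatorname{clip}(\xi^{j+1,B})\big\|_1+R_{m+1}\sum_{l=1}^k\big[|\xi_l^{m+1,B}|-1\big]_+,$$

$$h(x)=A(x)-\sum_{j\le m}\sum_rR_j\,k\,u(\xi^{j,r})\big(1+\widehat O(a^{j,r})\big)-R_{m+1}\sum_{l=1}^kv(\xi_l^{m+1,B})\,\widehat O(a^l). \tag{5}$$

A register $\xi$ *holds* the label $\pi$ if $\pi_l\xi_l\ge1$ for every $l$. It is *empty* if $\min_l|\xi_l|\le3\beta$. In the first case $\chi(u(\xi))=1$ and $\tau(\xi)=\operatorname{clip}(\xi)=\pi$. In the second case $\chi(u(\xi))=0$.

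**Lemma B.4.** *At every Clarke $(1/4)$-stationary point of $h$, the register $\xi^{1,B}$ holds $\pi_*$.*

*Proof.* **Interactions between levels.** Consider a coordinate of $x$ at level $j$. Besides its own register's terms, it enters (5) in two ways.

First, it may enter the terms of $A$ at level $j-1$. They contribute at most $3\beta B\rho=1/8$ to its partial derivative.

Second, it may enter addresses at deeper levels. Differentiating in one coordinate of $\xi^{j,r}$ gives $\sum_{r'}|\partial\omega_{j,r'}|\le16$. Thus every coordinate of a deeper address has derivative at most $18$. At a level $j'$, the coefficients of $\widehat O$ have absolute values summing to at most $R_{j'}kB$. The total contribution is therefore at most

$$18q^2kB\sum_{j'>j}R_{j'}/R_j\le36q^2kB/\rho=1/8 .$$

By Lemma A.2, the register's own two terms must have a subgradient with all coordinates in $[-1/2,1/2]$.

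**One register.** Suppose that $D_1,\dots,D_{j-1}$ encode digits $e_1,\dots,e_{j-1}$, where $j\le m$. Write

$$\xi=\xi^{j,r},\qquad\bar\xi=3\beta\operatorname{clip}(\xi^{j+1,B}),\qquad\pi=\pi_{(e_1,\dots,e_{j-1},r,B,\dots,B)} .$$

We call $\pi$ the register's correct label. After flipping coordinates, assume $\pi=\mathbf 1$.

Wherever $u(\xi)\ne0$, we have $\tau(\xi/\beta)=\operatorname{sign}\xi$. The register's smooth term thus equals $-2kR_ju(\xi)$ on the positive orthant and zero elsewhere. Let $-\Gamma_l$ be its derivative with respect to $R_j\xi_l$. Then $\Gamma_l\ge0$ by (4), and $\Gamma_l$ lies within $1/2$ of $\partial|\cdot|(\xi_l-\bar\xi_l)$. It follows that

$$\xi_l\ge\bar\xi_l\ge-3\beta\qquad\text{and}\qquad\Gamma_l\le3/2\qquad\text{for all }l .$$

If $2\beta\le\min_l\xi_l\le1$, then (4) gives $\sum_l\Gamma_l=2k$, a contradiction. Hence:

(i) The register is empty or holds its correct label.

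(ii) If $\xi^{j+1,B}$ holds that label, then so does the register, because $\min_l\xi_l\ge3\beta$.

**From the top down.** Apply (i) at levels $1,\dots,m$ in turn. At level $j$ all $c_{j,r}$ are $0$ or $1$, so $D_j$ encodes a digit $e_j$. This digit is the first index $r<B$ whose register is empty, or $B$ if there is none.

By induction, $L_j$ is the label preceding the leaf $(e_1,\dots,e_j,1,\dots,1)$. Indeed, $L_j=L_{j-1}$ if $e_j=1$, and otherwise $L_j$ is the correct label of $\xi^{j,e_j-1}$. For $e=(e_1,\dots,e_m)$ we obtain $L_m=\pi_{e^-}$, and so $\widehat O(a^l)=(\pi_e)_l$.

**From the bottom up.** If $(\pi_e)_l\xi_l^{m+1,B}<1$, every subgradient of this coordinate's own terms has slope at most $-1$ in the direction $(\pi_e)_l$. This is impossible, so $\xi^{m+1,B}$ holds $\pi_e$.

Suppose now that $\xi^{j+1,B}$ holds $\pi_{(e_1,\dots,e_j,B,\dots,B)}$. By (ii), so does $\xi^{j,e_j}$. That register is then not empty, which forces $e_j=B$. Induction from $j=m$ to $j=1$ completes the proof. □

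**Dividing $h$ between the workers.** For each smooth term of (5), list its arguments: $u$ or $v/2$, the address $a$, and $\operatorname{ptr}(a)$. Multiply them by the term's scale $R_j$. Concatenating these blocks gives a map $s(x)\in\mathbb R^W$. We write $r_w\le1$ for the scale of its coordinate $w$. Then

$$h=A+g\circ s,$$

where $A$ is public, $s$ depends only on $\operatorname{ptr}$, and $g$ depends only on $\operatorname{tab}$.

For some $\Lambda=(kB)^{\mathcal O(1)}$, independent of the inputs and at least $\max(W,\dim x)$, the following hold.

- **(a)** $A\ge0$ is piecewise linear and $\Lambda$-Lipschitz, with $A(0)=0$.
- **(b)** $s$ is $C^1$ and depends only on the projection of $x$ onto a box. Moreover $|s_w|\le r_w$ and $\|\nabla s_w\|\le\Lambda$.
- **(c)** On the box $\mathfrak B=\{|s_w|\le(1+1/\Lambda)r_w\ \forall w\}$, we have $|g|\le\Lambda$, $|\partial_wg|\le\Lambda$, and
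$$|\partial_wg(s)-\partial_wg(s')|\le\Lambda\max_{w'}|s_{w'}-s'_{w'}|/r_{w'} .$$

For (b), a block of scale $R_j$ depends only on registers of scale at least $R_j$, and $1/\beta=(kB)^{\mathcal O(1)}$. For (c), each term of $g$ is $R_j$ times a multilinear function of $q+1\le\Lambda$ normalized variables, bounded by $2k$ on the unit cube. This function and its first and second partial derivatives are bounded by $6k$ on the enlarged cube.

### B.4. Crossing a shifted link

Set

$$\zeta=\frac1{200\Lambda^3},\qquad K=\lceil\zeta^{-6}\rceil,\qquad C=4\Lambda .$$

By Lemma A.3, choose a piecewise linear $\tilde s$ with $|\tilde s_w|\le r_w$, $|\tilde s_w-s_w|\le\zeta r_w$, and $\|\nabla\tilde s_w-\nabla s_w\|\le\zeta$ almost everywhere. Likewise choose an interpolant $\tilde g$ on $\mathfrak B$ with $|\partial_w\tilde g-\partial_wg|\le\zeta$, and extend it by projection onto $\mathfrak B$. Then $|\tilde g|\le\Lambda$, and $|\partial_w\tilde g|\le2\Lambda$ almost everywhere.

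Let $\psi_w$ be a triangle wave with slopes $\pm1$, mean zero and period $40r_w/\zeta$. For $\nu=1,\dots,K$, introduce parameters $t_{w\nu}$ and fixed phases $o_{w\nu}$. Define

$$\theta_w(x)=\tilde s_w(x)+2r_w\in[r_w,3r_w],\qquad\hat s_w(t)=\frac1K\sum_\nu\psi_w(t_{w\nu}+o_{w\nu})-2r_w,$$

$$\varphi_{\rm s}(x,t)=A(x)+\frac CK\sum_{w,\nu}\max\big\{\theta_w(x),\,2|t_{w\nu}|-\theta_w(x)\big\},\qquad\varphi_{\rm r}(t)=\tilde g(\hat s(t))-C\sum_w\hat s_w(t).$$

Both functions are piecewise linear. The sender, worker 2, knows $\varphi_{\rm s}$. The receiver, worker 1, knows $\varphi_{\rm r}$.

Given $b\in\mathbb R^{WK}$, call $(w,\nu)$ *regular* if $\psi_w$ has no kink within distance $5r_w$ of $b_{w\nu}+o_{w\nu}$. Denote its slope there by $\sigma_{w\nu}$. Call $b$ *good* if, for every $w$, at most $\zeta K$ pairs $(w,\nu)$ are irregular and

$$\Big|\frac1K\sum_\nu\psi_w(b_{w\nu}+o_{w\nu})\Big|\le\zeta r_w .$$

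Goodness does not depend on the workers' inputs.

**Lemma B.5.** *For every distribution of $b$, there are phases for which $b$ is good with probability at least $0.99$.*

*Proof.* Fix $b$ and draw the phases independently and uniformly over their periods. Each pair is irregular with probability $\zeta/2$, and $|\psi_w|\le10r_w/\zeta$. By Chebyshev's inequality, the failure probability is at most

$$W\Big(\frac2{\zeta K}+\frac{100}{\zeta^4K}\Big)\le102\Lambda\zeta^2\le0.01 .$$

Average over $b$ and fix the phases. □

**Lemma B.6.** *Let $b$ be good and $\|b'-b\|\le\zeta R_{m+1}$. If $\partial\varphi_{\rm s}(x,t)+\{0\}\times\partial\varphi_{\rm r}(t+b')$ contains a vector of norm at most $1/K$, then $x$ is Clarke $(1/4)$-stationary for $h$.*

*Proof.* **Positions of the auxiliary parameters.** Almost everywhere,

$$\frac{\partial\varphi_{\rm r}}{\partial t_{w\nu}}=-\frac{C-\partial_w\tilde g}{K}\,\psi_w',\qquad C-\partial_w\tilde g\in[2\Lambda,6\Lambda]. \tag{6}$$

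The chain rule applies because $\hat s$ is an affine surjection on each of its pieces. The corresponding derivative of $\varphi_{\rm s}$ is $0$ when $|t_{w\nu}|<\theta_w$, and $(8\Lambda/K)\operatorname{sign}t_{w\nu}$ when $|t_{w\nu}|>\theta_w$.

If $|t_{w\nu}|>\theta_w$, that coordinate of every vector in the sum has magnitude at least $2\Lambda/K$. For a regular pair, the same is true if $|t_{w\nu}|<\theta_w$ or $t_{w\nu}=-\sigma_{w\nu}\theta_w$. Therefore

$$|t_{w\nu}|\le\theta_w\ \text{ for all pairs},\qquad t_{w\nu}=\sigma_{w\nu}\theta_w\ \text{ for regular pairs}.$$

**The received signal.** Adding $t_{w\nu}$ to $b_{w\nu}+o_{w\nu}$ raises $\psi_w$ by exactly $\theta_w$ for a regular pair. For an irregular pair, the change differs from $\theta_w$ by at most $6r_w$. The initial average, the change from $b$ to $b'$, and the difference $\tilde s_w-s_w$ each contribute at most $\zeta r_w$. Hence

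$$|\hat s_w(t+b')-s_w(x)|\le9\zeta r_w .$$

In particular, $\hat s(t+b')$ is interior to $\mathfrak B$. By (c), the derivatives $\partial_w\tilde g$ near it are within $11\Lambda\zeta$ of $G_w:=\partial_wg(s(x))$.

**Transfer of stationarity.** Define a linear map, with $x$ held fixed, by

$$\mathcal L(p^x,p^t)=p^x+\sum_w\Big(\sum_{\nu\text{ regular}}\sigma_{w\nu}p^t_{w\nu}\Big)\nabla s_w(x).$$

Its norm is at most $2\Lambda^2\sqrt K$.

Take $(x',t')$ near $(x,t)$ where $A$ and $\tilde s$ are differentiable and no maximum in $\varphi_{\rm s}$ is tied. Let $\kappa_{w\nu}\in\{\pm1\}$ be the derivative of that maximum in $\theta_w$. Then

$$\nabla_x\varphi_{\rm s}=\nabla A(x')+\frac CK\sum_{w,\nu}\kappa_{w\nu}\nabla\tilde s_w(x'),$$

and for regular pairs,

$$\sigma_{w\nu}\frac{\partial\varphi_{\rm s}}{\partial t_{w\nu}}=\frac CK(1-\kappa_{w\nu}).$$

Replacing $\nabla\tilde s_w(x')$ by $\nabla s_w(x)$ costs at most $2C\zeta$ for each $w$. After this replacement, the regular $\kappa_{w\nu}$ cancel in $\mathcal L\nabla\varphi_{\rm s}$. The irregular pairs cost at most $2C\zeta\Lambda$ for each $w$. Thus

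$$\Big\|\mathcal L\nabla\varphi_{\rm s}-\nabla A(x')-C\sum_w\nabla s_w(x)\Big\|\le16\Lambda^3\zeta .$$

Similarly, (6) gives, almost everywhere near $t+b'$,

$$\Big\|\mathcal L(0,\nabla\varphi_{\rm r})-\sum_w(G_w-C)\nabla s_w(x)\Big\|\le W(6\Lambda\zeta+11\Lambda\zeta)\Lambda\le17\Lambda^3\zeta .$$

By Lemma A.2, $\partial h(x)=\partial A(x)+\sum_wG_w\nabla s_w(x)$. Take limits and convex hulls in the two estimates and add them. Then $\mathcal L$ maps the sum of subdifferentials to within $33\Lambda^3\zeta$ of $\partial h(x)$. Consequently

$$\operatorname{dist}(0,\partial h(x))\le33\Lambda^3\zeta+2\Lambda^2/\sqrt K<1/4 .\qquad\square$$

## C. Main Theorems

### C.1. Proof of Theorem 3.4 and Corollary 3.5

*Proof.* Put $V_t=\|\mathcal Y^t-y^t\|^2+\|\mathcal Z^t-z^t\|^2$. Contractivity and Young's inequality give

$$\mathbb EV_{t+1}\le(1-\alpha/2)\,\mathbb EV_t+(2/\alpha)\,\mathbb ES_t .$$

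We have $V_0=0$, $\|e_t\|^2\le2\lambda^2V_t$ and $\gamma=\alpha/(16\lambda)$. Over any initial segment of the rounds, therefore,

$$\sum_t\mathbb E\|e_t\|^2\le\frac{8\lambda^2}{\alpha^2}\sum_t\mathbb ES_t=\frac1{32\gamma^2}\sum_t\mathbb ES_t .$$

Summing Lemma B.1 yields

$$\mathbb E\Phi(w^{t+1})+\frac1{8\gamma}\sum_{t'\le t}\mathbb ES_{t'}\le f_b(x^0).$$

This proves the value bound, since $f_{b'}(x^{t+1})\le\Phi(w^{t+1})$. As $\Phi\ge0$, it also gives $\sum_t\mathbb EX_t^2\le9\Delta/\gamma$. At the random output index, $\mathbb E[2nX_t^2]\le p\varepsilon^2$. Markov's inequality and Lemma B.2 prove the theorem.

For the corollary, use the same $\lambda,\gamma$ with $\alpha=1$, and take $T=\lceil3456\,n\Delta/(\delta\varepsilon^2)\rceil$. Form $\mathcal Y^t,\mathcal Z^t$ by rounding $y^t-y^0$ and $z^t-z^0$ to a grid of mesh $\varepsilon/(40\lambda n\sqrt d)$ and adding back $z^0$. Then $\|e_t\|\le\varepsilon/(40\sqrt n)$.

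Lemmas B.1 and B.2 hold for any shared $H^t$. The first gives

$$\frac1T\sum_t2nX_t^2\le\frac{8n\Delta}{\gamma T}+34n\max_t\|e_t\|^2\le\frac{\varepsilon^2}4,$$

so the second applies with probability at least $3/4$. Finally, $\|w^t-w^0\|\le(T\sum_{t'}S_{t'})^{1/2}$ is polynomially bounded in the parameters. Each of the at most $2nd$ coordinates sent per round thus takes $\mathcal O(\log(nd\Delta/(\delta\varepsilon)))$ bits. □

### C.2. Proof of Theorem 4.1 and Corollary 4.3

*Proof.* **Parameters.** Let $k=\lceil\log_2(1/\delta)\rceil+5$. Let $B$ be the least power of two with $B\ge k^{4/\eta}$, and set

$$m=\Big\lceil\frac{(1-\eta)\log(1/\delta)}{\log B}\Big\rceil .$$

For sufficiently small $\delta$,

$$\delta^{-1+\eta}\le E\le B\delta^{-1+\eta}\le2^{k-5},\qquad\rho=\mathcal O(k^3)B\le B^{1+\eta}.$$

Hence $R_{m+1}=\rho^{-m}\ge E^{-1-\eta}\ge B^{-2}\delta^{1-\eta^2}$. Both $B$ and $1/\zeta$ are polylogarithmic in $1/\delta$, so $\zeta R_{m+1}\ge\delta$ for small $\delta$.

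**Sub-models.** Take $d=1+WK$, and write an offset as $(b_0,b)\in\mathbb R\times\mathbb R^{WK}$. Fix the phases by Lemma B.5. Choose $M=\Lambda^{\mathcal O(1)}$, independent of the inputs, that exceeds each of

$$\varphi_{\rm s}(0)+101,\qquad\sup|\varphi_{\rm r}|,\qquad1+\operatorname{Lip}\varphi_{\rm s},\qquad1+\operatorname{Lip}\varphi_{\rm r}.$$

Worker 1 has no trainable parameters, and worker 2 has $x_2=M\cdot(x,t)$. Define

$$F_2(x_2)=\big(\varphi_{\rm s}(x,t)-\varphi_{\rm s}(0),\ t\big),\qquad F_1(z_0,z)=\frac{[z_0+M]_++\varphi_{\rm r}(z)+M}{M}.$$

There is one problem for each pair $(\operatorname{ptr},\operatorname{tab})$ satisfying the promise, and each worker can construct its sub-model from its own input. Choose $c$ so that $P\ge\max(KM^2,d,\dim x_2)$. Then part 1 holds, and $d\ge K\ge\log_2(1/\delta)$.

**Reduction.** Given a protocol as in part 2, the workers sample $(b_0,b)\sim\mathcal D$ with shared randomness and run it. By Markov's inequality, $|b_0|\le100$ with probability at least $0.99$. So with probability at least $0.73$, the protocol succeeds, $b$ is good, and $|b_0|\le100$.

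On this event, every offset $(b_0',b')$ within distance $\delta$ keeps the argument of $[\cdot]_+$ positive, because $\varphi_{\rm s}\ge0$. The corresponding objective is

$$\frac{\varphi_{\rm s}(x,t)+\varphi_{\rm r}(t+b')}{M}+\text{constant}.$$

At any of its Clarke $(1/P)$-stationary points, the numerator has a subgradient in $(x,t)$ of norm at most $M^2/P\le1/K$. By Lemmas A.2, B.6 and B.4, the register $\xi^{1,B}$ then holds $\pi_*$.

Since $R_1=1$, the coordinate $M\xi_1^{1,B}$ of $x_2$ has magnitude at least $1$ and sign $(\pi_*)_1$. Every point within distance $1/2$ has the same sign there. Worker 2 announces this sign with one more bit. Lemma B.3 now gives a cost of $\Omega(E)=\Omega(\delta^{-1+\eta})$.

**The horizontal case.** Fix phases for which $b=0$ is good, and set

$$\varphi_1(x,t)=\varphi_{\rm s}(x,t)/M,\qquad\varphi_2(x,t)=1+\varphi_{\rm r}(t)/M .$$

A solution $(x',t')$ with witness $(x'',t'')$ satisfies the hypothesis of Lemma B.6 with $b'=t''-t'$. The same decoding proves Corollary 4.3. □
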